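# How Many Thresholds Does Vehicle Recruitment for a High-definition Map Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A company that maintains a high-definition map by crowdsourcing trades a quadratic age-of-information loss against payments to vehicles. Ye, Luo, Liu and Huang proved that a threshold policy is optimal under Bernoulli arrivals, first for two vehicle types and later for any number $n$ of types. We determine how many thresholds are needed. Arrivals may depend on an observed, finite, irreducible Markov traffic state. Given that state, the types deliver usable data independently, with probabilities strictly between zero and one. For exact optimality, we give a sharp bound in terms of $n$ and the nesting depth of explicit cost-effectiveness intervals. It ranges from $n$ to $2^n-1$. For a cost within a factor $1+\varepsilon$ of the optimum, $O(\varepsilon^{-1/2})$ thresholds per traffic state suffice, and this order is best possible. The implied constant is large but absolute: it does not depend on $n$, the Markov chain or any vehicle parameter. For rational data, such a policy can be computed in pseudo-polynomial time, with polynomial dependence on $n$.

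## I. Introduction

A high-definition (HD) map loses value as the road changes. Passing vehicles can refresh it, but they arrive at random and differ in price and sensor quality. In each time slot, the map company must decide which types of vehicles are worth paying for, given the current age of information (AoI).

Ye et al. [1] modeled this decision as a Markov decision process (MDP). For two types with Bernoulli arrivals, their main theorem gives an optimal policy with at most three thresholds, in one of four structures. Their journal version [2] allows $n$ types and finds the order of the actions by scanning all $2^n$ subsets of types. Both papers leave Markovian arrivals to future work.

With many types, a threshold policy could change its action exponentially often. It is therefore natural to ask when this happens, and whether a much simpler policy is almost as good. We answer both questions for the quadratic loss of [1], with independent types whose arrivals are modulated by an observed finite Markov chain (Assumption 1). The contributions are as follows.

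- *Exact Structure:* Each type has a cost-effectiveness interval. If these intervals nest to depth $d$, an optimal policy has fewer than $(1+n/d)^d$ thresholds. The two-type Bernoulli case gives the four structures of [1] (Theorem 1).
- *A Universal Bound:* For every instance, $O(\varepsilon^{-1/2})$ thresholds per traffic state give $1+\varepsilon$ times the optimal cost, with an absolute constant. This is our main result (Theorem 2).
- *An Algorithm:* For rational data, such a policy can be found in pseudo-polynomial time, without listing the $2^n$ actions (Theorem 3).
- *Matching Lower Bounds:* The count in Theorem 1 is attained exactly for all $n$ and $d$, and the order in Theorem 2 is optimal. Both statements already hold for Bernoulli arrivals (Theorems 4 and 5).

## II. Related Works

Two lines of research are relevant: threshold policies for AoI, and approximation with few actions.

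On threshold policies, the closest results are [1] and [2]. The latter shifts the age by one slot in the loss, whereas we keep the loss of [1]. AoI thresholds in Markov environments are known for binary decisions [3], [4]. Our proof that a threshold policy exists uses the same vanishing-discount method [5] as [1]. What we add is the classification of the actions and the bounds on their number. Exponentially many breakpoints are known in static problems of contract design [6]. Our exponential example makes costs proportional to log-probabilities, a device familiar from hardness proofs for unreliable subset selection [7].

On approximation, Saldi, Linder and Yüksel [8] quantize the actions of general MDPs, with error bounds that depend on the model. Errors of order $1/K^2$ are classical for $K$ tangents to a convex function on a bounded interval [9], [10] and for $K$ priority classes [11]. Our counting lemma builds on the Cauchy–Schwarz argument behind such bounds. The tangent bounds depend on the range of the function or of its slopes, and here these ranges can be arbitrarily large compared with the optimal cost. Removing this dependence, uniformly over Markov chains, is the main work in Theorem 2.

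## III. System Model

This section describes the arrivals, the cost and the resulting MDP.

### A. Overview of crowdsourcing in the HD map

There are $n$ vehicle types. In slot $t$, the company observes a traffic state $X(t)$ and announces a set $a\subseteq\{1,\dots,n\}$ of types to recruit. An arriving vehicle of type $i\in a$ is paid $c_i>0$ and delivers qualified data with probability $r_i$.

**Assumption 1.** The traffic state is an irreducible Markov chain on a finite set $\mathcal X$, unaffected by recruitment, with transition matrix $P$ and stationary law $\mu$. Given the traffic process, arrivals and data qualities are independent across types and slots. Type $i$ arrives with probability $p_i(X(t))$, and $q_i(x):=p_i(x)r_i\in(0,1)$ for all $i$ and $x$.

Bernoulli arrivals are the case $|\mathcal X|=1$.

### B. Company's cost function

Let $\beta\in(0,1)$ be the weight on freshness, and put $\lambda=(1-\beta)/\beta$. The failure probability, success probability and weighted payment of action $a$ are

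$$z_x(a)=\prod_{i\in a}(1-q_i(x)),\qquad Q_x(a)=1-z_x(a),\qquad C_x(a)=\lambda\sum_{i\in a}p_i(x)c_i .$$

The AoI $\delta\in\{1,2,\dots\}$ returns to $1$ after a success and grows by one otherwise. After division by $\beta$, the cost of [1] becomes

$$u(\delta,x,a)=C_x(a)+z_x(a)\delta^2 .$$

### C. Problem formulation

The MDP $\Lambda$ has states $(\delta,x)$ and the actions, transitions and costs above. The average cost of a policy $\phi$ is

$$J(\phi)=\limsup_{T\to\infty}\frac1T\,\mathbb E^\phi\sum_{t=1}^T u(\delta(t),X(t),a(t)).$$

Let $J^*$ be its infimum over all policies, including randomized and history-dependent ones.

**Definition 1.** A stationary deterministic policy $\phi$ is *threshold-type* if, for each $x$, the success probability of $\phi(\delta,x)$ strictly increases whenever the action changes as $\delta$ grows. The ages at which it changes are the *thresholds* of traffic state $x$.

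## IV. Main Results

Section IV-A describes exactly optimal policies. Section IV-B constructs near-optimal policies with few thresholds. All proofs are in the appendices.

### A. Characterization of the optimality

We extend the cost-effectiveness $\eta_i=c_i/r_i$ of [1] to an interval.

**Definition 2.** The *cost-effectiveness interval* of type $i$ is

$$I_i(x)=\big[(1-q_i(x))\eta_i,\ \eta_i\big].$$

For $i\ne j$, write $i\prec_x j$ if each endpoint of $I_i(x)$ is at most the corresponding endpoint of $I_j(x)$. Equal intervals are ordered by index. The *nesting depth* $d_x$ is the greatest length of a sequence of these intervals in which each lies in the interior of the next.

For $1\le d\le n$, define

$$M(n,d)=\max\Big\{\prod_{k=1}^d(n_k+1):\ n_k\in\mathbb N_+,\ \sum_k n_k=n\Big\}\le(1+n/d)^d .$$

**Theorem 1.** *Under Assumption 1, $\Lambda$ has an optimal threshold-type policy with the following properties in every traffic state $x$.*

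1. *Whenever it recruits $j$, it also recruits every $i\prec_x j$. Its last action recruits all types.*
2. *It has at most $M(n,d_x)-1$ thresholds.*

Consider two types $L,H$ with Bernoulli arrivals. If $L\prec H$, the actions occur in the order $\emptyset,\{L\},\{L,H\}$, with some possibly skipped. This is the None-H structure of [1], and $H\prec L$ gives None-L. The interval $I_L$ lies in the interior of $I_H$ exactly when

$$\frac{1-q_H}{1-q_L}<\frac{\eta_L}{\eta_H}<1,$$

which is the condition for the LH structure. The opposite inclusion gives HL.

**Insight 1.** If no interval lies in the interior of another, the company can add types in order of cost-effectiveness and never drop one. Nesting is the only reason to replace a recruited type.

### B. Threshold thinning algorithm

For a function $v$ on $\mathcal X$, write $Pv(x)=\sum_{x'}P(x,x')v(x')$. We often suppress $x$. Define

$$G_x(y)=\max_a\{Q_x(a)y-C_x(a)\},\qquad y\ge0 .$$

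This function is convex and nondecreasing, and $0\le G_x(y)\le y$.

**Lemma 1.** *There are functions $h_\delta:\mathcal X\to\mathbb R$, nondecreasing in $\delta$ and of size $O(\delta^2)$, such that for all $\delta\ge1$,*

$$J^*+h_\delta=Ph_1+F(\delta)-G(F(\delta)),\qquad F(\delta):=\delta^2+P(h_{\delta+1}-h_1). \tag{1}$$

We call $F_x(\delta)$ the *price* of a failed update. It is strictly increasing, with $F_x(0)=0$ and $F_x(\delta)\ge\delta^2$. The *regret* of an action is

$$A_x(\delta,a)=G_x(F_x(\delta))-Q_x(a)F_x(\delta)+C_x(a)\ge0 .$$

Fix a list of the actions for each $x$, and let $\phi^*$ choose the first action with zero regret. Lemma 2 below shows that $\phi^*$ is optimal and threshold-type. Take $m\ge2$ such that every $\phi^*(\cdot,x)$ is constant from age $m$ on. Set

$$\ell_x=\sqrt{F_x(1)}\ge1,\qquad \Gamma_x=\max\Big\{1,\ \max_{1\le\delta\le m}\frac{G_x(F_x(\delta))}{(1+\delta/\ell_x)^3}\Big\}.$$

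The algorithm keeps an action until its regret exceeds an allowance built from these two scales.

> **Algorithm 1: Threshold thinning, with tolerance $\theta\in(0,1]$.** For each $x$:
>
> 1. Set $a\leftarrow\phi^*(1,x)$.
> 2. For $\delta=1,\dots,m-1$:
>    - if $A_x(\delta,a)>\theta\big[\Gamma_x+Q_x(a)(\delta+\ell_x)^3\big]$, set $a\leftarrow\phi^*(\delta,x)$;
>    - set $\phi(\delta,x)\leftarrow a$.
> 3. For $\delta\ge m$, set $\phi(\delta,x)\leftarrow\phi^*(m,x)$.

**Theorem 2.** *Let Assumption 1 hold and let $\varepsilon\in(0,1]$. With $\theta=\varepsilon/(4\cdot10^5)$, Algorithm 1 returns a threshold-type policy $\phi$ that has at most $2\cdot10^4\,\varepsilon^{-1/2}$ thresholds in each traffic state and satisfies*

$$J(\phi)\le(1+\varepsilon)J^* .$$

We have not optimized the numerical constants.

**Insight 2.** The accuracy alone bounds the number of thresholds needed in each traffic state. Many types, rare arrivals and slowly mixing traffic do not raise this bound.

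Algorithm 1 takes the prices as input. The next theorem avoids computing them over all $2^n$ actions.

**Theorem 3.** *Let Assumption 1 hold, with rational data and rational $\varepsilon\in(0,1]$. Let the integer $B\ge2$ bound all the numbers $C_x(\{i\})$, $1/C_x(\{i\})$ and $1/q_i(x)$. A threshold-type policy with cost at most $(1+\varepsilon)J^*$ and at most $3\cdot10^4\,\varepsilon^{-1/2}$ thresholds per traffic state can be computed in time polynomial in $n$, $|\mathcal X|$, $B$, $1/\varepsilon$ and the input length.*

## V. Worst-Case Results

We test the two threshold bounds against explicit instances rather than simulations.

### A. Exactly optimal policies

**Theorem 4.** *For all $1\le d\le n$, there is a Bernoulli instance with $n$ types and nesting depth $d$ in which every optimal threshold-type policy has at least $M(n,d)-1$ thresholds.*

Since $M(n,n)=2^n$, an optimal policy may have to use every subset of types.

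### B. Near-optimal policies

**Theorem 5.** *For every integer $K\ge1$, there is a Bernoulli instance in which every threshold-type policy $\phi$ with fewer than $K$ thresholds satisfies*

$$J(\phi)\ge(1+10^{-10}K^{-2})J^* .$$

Together with Theorem 2, this shows that the worst-case number of thresholds needed per traffic state is $\Theta(\varepsilon^{-1/2})$ as $\varepsilon\to0$.

## VI. Conclusion and Future Work

Under Assumption 1 and quadratic AoI loss, exact optimality can require $2^n-1$ thresholds, and the nesting depth gives the precise worst case. A relative error of $\varepsilon$ reduces the worst case to $\Theta(\varepsilon^{-1/2})$ thresholds per traffic state.

The constants in Theorems 2 and 5 are far apart, and Theorem 3 is polynomial in $B$ rather than in $\log B$. Our results also do not cover hidden traffic states, or arrivals that are correlated with the next traffic state given the current one. These are natural next questions.

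## VII. Appendices: Proofs of Main Results

### A. Preliminaries

In the lemmas and in the proof of Theorem 2, we allow the actions in each traffic state to be restricted to a *menu* that contains $\emptyset$ and at least one nonempty set. The quantities $J^*$, $G$ and $\phi^*$ then refer to the restricted problem. Theorem 3 uses this generality.

A stationary deterministic policy is *stable* if it recruits a nonempty set in every traffic state at all sufficiently large ages. Equation (2) below contains the standard cost-difference identity [14].

**Lemma 2.** *A stable policy $\phi$ induces an irreducible chain. Its stationary law $\pi$ has full support, a geometric tail in $\delta$, and traffic marginal $\mu$. Moreover,*

$$J(\phi)-J^*=\mathbb E_\pi A,\qquad \mathbb E_\pi(\delta-1)^2=\mathbb E_\pi[z\delta^2]\le J(\phi), \tag{2}$$

*where $A$ and $z$ are evaluated at the action of $\phi$. The policy $\phi^*$ is stable, optimal and threshold-type.*

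*Proof.* See Appendix A, which also proves Lemma 1.

Let $\tau_x^\phi$ be the number of slots from an update in traffic state $x$ to the next update under $\phi$. Put $z^*_\delta(x)=z_x(\phi^*(\delta,x))$ and

$$\sigma_k(\delta)=\mathbb E\Big[\prod_{j=1}^k z^*_{\delta+j}(X(j))\ \Big|\ X(0)=x\Big].$$

**Lemma 3.**

(a) *For $\delta\ge0$,*

$$\sum_{k\ge0}(2k+1)\sigma_k(\delta+1)\le F(\delta+1)-F(\delta)\le\ell^2+2\delta\ell .$$

*Hence $F(\delta)\le\delta\ell^2+\delta^2\ell\le\ell^3(1+\delta/\ell)^2$.*

(b) $\ell_x^2\le\mathbb E(\tau_x^{\phi^*})^2$.

(c) $\mathbb E_\mu[\ell^2-1]\le3J^*$.

*Proof.* See Appendix B.

The next lemma is what makes Theorem 2 independent of the traffic chain. We write $t^+=\max\{t,0\}$.

**Lemma 4.** $\mathbb E_\mu(\Gamma-16^3)^+\le1.9\cdot10^5J^*$.

*Proof.* See Appendix C.

**Lemma 5.** *Let $v$ be convex and nondecreasing on $[0,\infty)$, with $v(0)=0$. Let $0<y_0<\dots<y_N$, put $v_j=v(y_j)$, and let $s_j$ be a subgradient of $v$ at $y_j$. Suppose that $\theta\in(0,1]$ and, for every $j<N$,*

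$$v_{j+1}-v_j-s_j(y_{j+1}-y_j)>\theta\big(1+s_j\max\{1,y_{j+1}^{3/2},v_{j+1}\}\big). \tag{3}$$

*Then $N\le27\,\theta^{-1/2}$.*

*Proof.* See Appendix D.

### B. Proof of Theorem 1

Fix $x$. Call an action *closed* if it contains every $i\prec j$ whenever it contains $j$. We claim that for each $y\ge0$, some closed action maximizes $Q(a)y-C(a)$.

Let $a$ be a maximizer with $j\in a$, $i\notin a$ and $i\prec j$. Put $t=y\,z(a\setminus\{j\})/\lambda$. Neither deleting $j$ nor adding $i$ improves $a$, so

$$\eta_j\le t\le\eta_i/(1-q_j).$$

Replacing $j$ by $i$ changes the objective by $\lambda$ times $q_i(t-\eta_i)-q_j(t-\eta_j)$. This expression is affine in $t$. At the two endpoints above, it equals

$$q_i(\eta_j-\eta_i)\qquad\text{and}\qquad\frac{q_j}{1-q_j}\big[(1-q_j)\eta_j-(1-q_i)\eta_i\big].$$

Both values are nonnegative because $i\prec j$. The replacement is therefore another maximizer. Each replacement lowers the sum of the ranks in a fixed linear extension of $\prec$, so the process ends at a closed maximizer.

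List the closed actions first when defining $\phi^*$. Then $\phi^*$ uses only closed actions, and it is optimal and threshold-type by Lemma 2. The full set has strictly the largest success probability and $F(\delta)\to\infty$, so it is the last action.

Two types are incomparable exactly when one interval lies in the interior of the other. The largest antichain thus has size $d_x$. By Dilworth's theorem [12], the types can be partitioned into $d_x$ chains, say of sizes $n_k$. A closed action meets each chain in an initial segment. Hence there are at most $\prod_k(n_k+1)\le M(n,d_x)$ closed actions. ∎

### C. Proof of Theorem 2

The output $\phi$ uses a subsequence of the actions of $\phi^*$, in the same order. It is therefore threshold-type. It is also stable, and its success probability never exceeds that of $\phi^*$ in the same state.

*Number of thresholds.* Fix $x$. Let $\delta_0=1$, and let $\delta_1<\dots<\delta_N$ be the ages at which Step 2 changes the action. Define

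$$v(y)=\frac{G(\ell^3y)}{\Gamma},\qquad y_j=\frac{F(\delta_j)}{\ell^3},\qquad s_j=\frac{\ell^3Q(\phi^*(\delta_j,x))}{\Gamma}.$$

Then $s_j$ is a subgradient of $v$ at $y_j$. The left side of (3) equals $A(\delta_{j+1},\phi^*(\delta_j,x))/\Gamma$. By the switching rule, it exceeds

$$\theta\big[1+s_j(1+\delta_{j+1}/\ell)^3\big].$$

Lemma 3(a) and the definition of $\Gamma$ give

$$(1+\delta_{j+1}/\ell)^3\ge\max\{1,y_{j+1}^{3/2},v_{j+1}\},$$

so Lemma 5 applies. Step 3 adds at most one threshold. The total is at most $28\,\theta^{-1/2}\le2\cdot10^4\varepsilon^{-1/2}$.

*Cost.* Let $\pi$ be the stationary law of $\phi$, and put $S=\mathbb E_\pi(\delta-1)^2\le J(\phi)$. The regret is zero at age $1$ and within the allowance at every age. Since $(\delta+\ell)^3\le4(\delta^3+\ell^3)$,

$$A\le\theta\Big[(16^3+8)\mathbf 1_{\{\delta\ge2\}}+(\Gamma-16^3)^++4Q(\delta^3-1)+4Q(\ell^3-1)\Big]. \tag{4}$$

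We bound the mean of each term. First, $\pi(\delta\ge2)\le S$. Lemma 4 handles the second term. For the third, stationarity of $\delta^3$ gives

$$\mathbb E_\pi[Q(\delta^3-1)]=\mathbb E_\pi\big[z\big((\delta+1)^3-\delta^3\big)\big]\le7\,\mathbb E_\pi[z\delta^2]=7S .$$

For the fourth, note that $\tau_x^\phi$ stochastically dominates $\tau_x^{\phi^*}$, because $\phi$ has at least the failure probability of $\phi^*$ in every state. Lemma 3(b) and Jensen's inequality give $\ell_x^3\le\mathbb E(\tau_x^\phi)^3$.

Let $\nu(x)$ be the stationary probability that a slot has traffic state $x$ and an update. Conditioning on the last update shows that $\pi(\delta=k)=\sum_x\nu(x)\Pr(\tau_x^\phi\ge k)$. Therefore

$$\mathbb E_\pi[Q(\ell^3-1)]\le\sum_x\nu(x)\,\mathbb E\big[(\tau_x^\phi)^3-1\big]=\sum_{k\ge2}\big(k^3-(k-1)^3\big)\pi(\delta=k)\le7S .$$

Now (2) and (4) yield

$$J(\phi)-J^*\le\theta\big[(16^3+64)S+1.9\cdot10^5J^*\big]\le2\cdot10^5\,\theta J(\phi)=\tfrac\varepsilon2J(\phi).$$

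Thus $J(\phi)\le J^*/(1-\varepsilon/2)\le(1+\varepsilon)J^*$. ∎

### D. Proof of Theorem 3

We build small menus, bound the loss they cause, solve the restricted problem and thin its solution. Put $\xi=\varepsilon/(240B^3)$.

*Menus.* We use list trimming in the style of [13]. Fix $x$ and divide $[0,1]$ into cells of width $\xi/n$. Start with the list $\{\emptyset\}$ and process the types in turn. For type $i$, add $a\cup\{i\}$ for every listed $a$. Then, among sets whose failure probabilities lie in one cell, keep only a cheapest one.

By induction, after $i$ steps every $a\subseteq\{1,\dots,i\}$ has a listed representative $a'$ with $C(a')\le C(a)$ and $z(a')\le z(a)+i\xi/n$.

Scan the final list by increasing cost, starting from $\emptyset$. Retain a set only if its failure probability is at least $\xi$ below that of the last retained set. Every action $a$ now has a representative $a'$ in this menu with

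$$C(a')\le C(a),\qquad z(a')\le z(a)+2\xi .$$

Since $2\xi<1/B$, nonempty actions have nonempty representatives.

*Loss.* In the unrestricted problem, $\delta>B$ implies $F(\delta)>B^2\ge C(\{i\})/q_i$. At such ages, $\phi^*$ recruits someone and succeeds with probability at least $1/B$. Hence $\tau_x^{\phi^*}$ is dominated by $B$ plus a geometric variable of mean $B$. Lemma 3 gives $\ell^2\le5B^2$ and $F(\delta)\le10B^2\delta^2$.

Replace each action of $\phi^*$ by its representative. The resulting policy $\phi'$ is stable and has regret at most $20\xi B^2\delta^2$. Every slot costs at least $1/B$, so under its stationary law,

$$\mathbb E\delta^2\le1+4\,\mathbb E(\delta-1)^2\le(B+4)J(\phi')\le3BJ(\phi').$$

By (2), $J(\phi')-J^*\le\varepsilon J(\phi')/4$. The restricted optimum $J^\circ$ thus satisfies $J^\circ\le(1+\varepsilon/3)J^*$.

*Exact solution.* Let $(J^\circ,h^\circ)$ solve (1) for the restricted problem, with optimal policy $\phi^\circ$. Payments are at most $nB$, and success probabilities in a menu differ by at least $\xi$. From age $m=\lfloor\sqrt{nB/\xi}\rfloor+1$ on, $\phi^\circ$ therefore uses the most reliable menu action.

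Let $Y$ be the diagonal matrix of the failure probabilities of these actions, and let $u_\delta$ be their cost vector. As $\|YP\|_\infty<1$, iterating (1) shows that $(J^\circ,h^\circ)$ satisfies

$$h_\delta=\sum_{k\ge0}(YP)^k\big[u_{\delta+k}-J\mathbf 1+(I-Y)Ph_1\big],\qquad\delta\ge m. \tag{5}$$

Adapting the usual linear program [14], maximize $J$ over $(J,h_1,\dots,h_m)$, subject to (5) at $\delta=m$ and

$$J+h_\delta(x)\le u(\delta,x,a)+z_x(a)Ph_{\delta+1}(x)+Q_x(a)Ph_1(x) \tag{6}$$

for all $\delta<m$, all $x$ and all menu actions $a$. The sums $\sum_kk^j(YP)^k$ for $j=0,1,2$ are fixed polynomials in $YP$ and $(I-YP)^{-1}$. The program thus has rational coefficients and size polynomial in the stated parameters. The pair $(J^\circ,h^\circ)$ is feasible.

Extend any feasible point by (5). Then (6) holds for the action of $\phi^\circ$ at every age. Averaging over the stationary law of $\phi^\circ$ gives $J\le J^\circ$. At an optimum $J=J^\circ$, so all these inequalities are tight. Thus $f=h-h^\circ$ satisfies $f=\mathcal Pf$, where $\mathcal P$ is the transition kernel of $\phi^\circ$.

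For any value $c$ of $f$, we have $|f-c|\le\mathcal P|f-c|$. Both sides have the same finite stationary mean, so they are equal. Hence $f=c$ propagates from a state to all its successors, and irreducibility makes $f$ constant. Solving the program therefore gives the exact restricted prices.

*Thinning.* Apply Theorem 2 to the restricted problem with $\varepsilon/2$. For each $x$, the comparisons in Algorithm 1 involve only rationals and the square root $\ell_x$, so they can be made exactly in polynomial time. The cost is at most $(1+\varepsilon/2)(1+\varepsilon/3)J^*\le(1+\varepsilon)J^*$. There are at most $2\sqrt2\cdot10^4\varepsilon^{-1/2}$ thresholds per traffic state. ∎

### E. Proof of Theorem 4

Choose $n_1,\dots,n_d$ attaining $M(n,d)$, and put $w_k=(n+1)^{-k}$. Class $k$ consists of $n_k$ types with $p=1$, $r=1-e^{-w_k}$ and $c=w_k$. Their common interval is

$$\Big[\frac{w_k}{e^{w_k}-1},\ \frac{w_k}{1-e^{-w_k}}\Big].$$

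The left endpoint strictly decreases in $w_k$ and the right endpoint strictly increases. The nesting depth is therefore $d$.

Let $w(a)=\sum_{i\in a}c_i$. By uniqueness of base-$(n+1)$ expansions, $w(a)$ takes exactly $M(n,d)$ values. A zero-regret action at price $y$ minimizes $w(a)+(y/\lambda)e^{-w(a)}$.

Fix one of these values, $w^\circ$. When $y/\lambda=e^{w^\circ}$, it is the unique minimizer over all real $w$. It remains the unique minimizer among the finitely many values of $w(a)$ when $y/\lambda$ lies in some neighborhood of $e^{w^\circ}$ that does not depend on $\lambda$.

Now let $\lambda\to\infty$. Waiting until age $\lceil\lambda^{1/3}\rceil$ and then recruiting everyone gives cycles of length at least $\lambda^{1/3}$ and expected cost $O(\lambda)$. So $J^*=O(\lambda^{2/3})$, and Lemma 3(c) gives $\ell=O(\lambda^{1/3})$.

Let $\delta\ge0$ be the largest integer with $F(\delta)<\lambda e^{w^\circ}$. Since $F(\delta)\ge\delta^2$, we have $\delta=O(\lambda^{1/2})$. Lemma 3(a) then gives

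$$0\le F(\delta+1)-\lambda e^{w^\circ}\le\ell^2+2\delta\ell=O(\lambda^{5/6})=o(\lambda).$$

For large $\lambda$, each value $w^\circ$ thus has an age at which only actions with $w(a)=w^\circ$ have zero regret.

An optimal threshold-type policy is stable, since otherwise it never recruits. By (2) and full support, it has zero regret at every age. It must use at least $M(n,d)$ actions. ∎

### F. Proof of Theorem 5

Set $w=700K$, $N=4Kw$ and $n=42N$. Take $\lambda=1$, $p_i=1/(ni)$, $r_i=i/n$ and $c_i=ni^2$. Then $q_i=n^{-2}$ and $C(\{i\})=i$. An action with $k$ types satisfies

$$\frac k{n^2}-\frac1{2n^2}\le Q\le\frac k{n^2}\le\frac1n. \tag{7}$$

Always recruiting everyone has $Q\ge1/(2n)$ and average cost at most $n^2+2/Q^2$. Hence $J^*\le9n^2$, and Lemma 3(c) gives $\ell\le6n$.

Put $t(\delta)=F(\delta)/n^2$. By (7), $\sigma_k\ge(1-1/n)^k$, and $\sum_k(2k+1)(1-1/n)^k\ge n^2$. Lemma 3(a) therefore gives

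$$t(\delta+1)-t(\delta)\ge1,\qquad t(\delta)\le42\delta\le n\quad\text{for }\delta\le N .$$

Fix $\delta\le N$ and write $t=t(\delta)$. Every action with $k$ types has $QF-C\le kt-k^2/2$. The action $\{1,\dots,k\}$ has $QF-C\ge kt-k^2/2-n$. Choosing $k$ nearest to $t$ shows that $G(F)\ge t^2/2-n-1$. So every action with $k$ types has regret

$$A\ge(k-t)^2/2-n-1 .$$

The policy $\phi$ uses at most $K$ actions. For each of their sizes $k$, at most $2w$ ages satisfy $|k-t(\delta)|<w$. At least $N-2Kw=N/2$ ages $\delta\le N$ therefore have regret at least $w^2/2-n-1\ge w^2/4$.

If $J(\phi)\ge2J^*$, we are done. Otherwise $\phi$ is stable and $\mathbb E_\pi(\delta-1)^2\le18n^2$. Markov's inequality gives $\pi(\delta\le6n)\ge1/2$. Since $\pi(\delta)$ is nonincreasing, $\pi(1)\ge1/(12n)$. By (7), $\pi(\delta)\ge\pi(1)(1-N/n)\ge1/(24n)$ for $\delta\le N$. Finally, (2) gives

$$J(\phi)-J^*\ge\frac N2\cdot\frac1{24n}\cdot\frac{w^2}4=\frac{n^2}{8064\cdot168^2K^2}\ge\frac{10^{-10}J^*}{K^2}.\qquad∎$$

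## Appendix A: Proofs of Lemmas 1 and 2

Under a stable policy, the time to the next update has a geometric tail, uniformly in the starting state. Failure is always possible, and success is possible in every traffic state at large ages. Thus each state $(1,x)$ is reachable from every state, and every state is reachable from some $(1,x)$. The chain is irreducible and positive recurrent, with a stationary law as described in Lemma 2. The moments of the age are bounded in time, so $J(\phi)=\mathbb E_\pi u$.

Let $V_\rho$ be the optimal cost with discount factor $\rho<1$. It is finite because costs grow polynomially. With nonnegative costs and finite action sets, $V_\rho$ satisfies the discounted Bellman equation and is the limit of value iteration started at zero [5]. Induction over that iteration shows that $V_\rho$ is nondecreasing in $\delta$.

Use a fixed nonempty action in each traffic state until $(1,x')$ is reached. From $(\delta,x)$, this has expected total cost $O(\delta^2)$. Hence

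$$V_\rho(\delta,x)\le O(\delta^2)+V_\rho(1,x')$$

uniformly in $\rho$. Fix $x_0$. By this bound and monotonicity, $V_\rho(\delta,x)-V_\rho(1,x_0)$ lies between $-O(1)$ and $O(\delta^2)$. The Bellman equation at $(1,x_0)$ then bounds $(1-\rho)V_\rho(1,x_0)$.

Along a subsequence $\rho\uparrow1$, these quantities converge to limits $h_\delta(x)$ and $\bar J$. Each Bellman equation has finitely many terms, so

$$\bar J+h_\delta=\min_a\big\{C(a)+z(a)(\delta^2+Ph_{\delta+1})+Q(a)Ph_1\big\}.$$

This is (1) with $\bar J$ in place of $J^*$.

For a nonnegative sequence, the upper limit of the Abel means is at most that of the Cesàro means. Hence every policy has $J(\phi)\ge\bar J$. Also, for every state and action,

$$u+\mathbb E[h(\text{next state})]=\bar J+h+A .$$

Averaging under $\pi$ gives $J(\phi)=\bar J+\mathbb E_\pi A$ for stable $\phi$.

At large prices, $\emptyset$ has positive regret, so $\phi^*$ is stable. It follows that $J(\phi^*)=\bar J=J^*$. The second identity in (2) holds by stationarity: the next age minus one equals $\delta$ after a failure and $0$ after a success.

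Finally, let $\phi^*$ choose $a$ and $a'$ at prices $y<y'$ in the same traffic state. Adding the two optimality inequalities gives $Q(a')\ge Q(a)$. If equality holds, then $C(a')=C(a)$, and the fixed list forces $a'=a$. Thus $\phi^*$ is threshold-type. ∎

## Appendix B: Proof of Lemma 3

Put $g(y)=y-G(y)=\min_a\{C(a)+z(a)y\}$ and $\Delta_\delta=F(\delta+1)-F(\delta)$. By (1),

$$F(\delta)=\delta^2+P\big[g(F(\delta+1))-g(F(1))\big],\qquad\delta\ge0. \tag{8}$$

The number $z_\delta^*$ is a supergradient of the concave function $g$ at $F(\delta)$. Taking differences in (8) gives

$$2\delta+1+P[z^*_{\delta+2}\Delta_{\delta+1}]\le\Delta_\delta\le2\delta+1+P[z^*_{\delta+1}\Delta_{\delta+1}]. \tag{9}$$

Iterate both inequalities. The remainders vanish because $\Delta_\delta$ grows polynomially and $\sigma_k$ decays geometrically. We obtain

$$\sum_{k\ge0}(2\delta+2k+1)\sigma_k(\delta+1)\le\Delta_\delta\le\sum_{k\ge0}(2\delta+2k+1)\sigma_k(\delta). \tag{10}$$

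This gives the lower bound in (a). Since $\Delta_0=\ell^2$ and $\sigma_k(0)=\Pr(\tau_x^{\phi^*}>k)$, it also gives (b).

Let $R$ be a positive integer random variable with $\Pr(R>k)=\sigma_k(1)$. The left inequality of (10) at $\delta=0$ says that $\mathbb ER^2\le\ell^2$. As $\phi^*$ is threshold-type, $\sigma_k(\delta)$ is nonincreasing in $\delta$. For $\delta\ge1$, the right inequality therefore gives

$$\Delta_\delta\le\mathbb ER^2+2\delta\,\mathbb ER\le\ell^2+2\delta\ell .$$

Summing the increments completes (a).

For (c), average (1) at $\delta=1$ over $\mu$ to get $J^*=\mathbb E_\mu g(F(1))\ge\mathbb E_\mu[z_1^*\ell^2]$. By (9) and $\Delta_1\le3\ell^2$,

$$\mathbb E_\mu[\ell^2-1]\le\mathbb E_\mu[z_1^*\Delta_1]\le3J^* .\qquad∎$$

## Appendix C: Proof of Lemma 4

Let $W(\delta)=G(F(\delta))-G(F(1))$. For $\delta\ge1$, it is nondecreasing and lies in $[0,F(\delta)]$. Equation (8) and Lemma 3(a) give

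$$F(\delta)=\delta^2+P\big[F(\delta+1)-\ell^2-W(\delta+1)\big]\le P\big[F(\delta)-W(\delta)+\delta^2+2\delta\ell\big]. \tag{11}$$

We use this inequality to isolate the traffic states with large $\ell$. For $D\in\{16,32,64,\dots\}$, define functions on $\mathcal X$ by

$$Z=DF(1)+\sum_{k\ge0}8^{-k}F(2^kD),\qquad H_D=\sum_{k\ge0}8^{-k}W(2^kD),\qquad b=2D^2+6D\ell .$$

Add the inequalities (11) with the weights that define $Z$. The terms $\delta^2+2\delta\ell$ contribute $D(1+2\ell)+2D^2+\frac83D\ell\le b$. Thus

$$Z\le P[Z-H_D+b]. \tag{12}$$

We also have $0\le H_D\le Z$ and, by Lemma 3(a),

$$D\ell^2\le Z\le\tfrac73D\ell^2+2D^2\ell .$$

Let $\Psi(t)=(t-D^3/2)^+$, which is convex, nondecreasing and $1$-Lipschitz. Jensen's inequality, (12) and $\mu P=\mu$ give $\mathbb E_\mu\Psi(Z)\le\mathbb E_\mu\Psi(Z-H_D+b)$. Consequently,

$$\mathbb E_\mu\big[\Psi(Z)-\Psi(Z-H_D)\big]\le\mathbb E_\mu\big[b\,\mathbf 1_{\{Z+b>D^3/2\}}\big]. \tag{13}$$

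The integrand on the left is nonnegative. If $\ell\ge D$, then $Z\ge D^3$, and the integrand equals $\min\{H_D,Z-D^3/2\}\ge H_D/2$.

On the right, $\ell\le D/8$ and $D\ge16$ imply

$$Z+b\le\tfrac{55}{192}D^3+\tfrac{11}4D^2\le\tfrac{88}{192}D^3<\tfrac12D^3 .$$

If instead $\ell>D/8$, then $b\le22D\ell$. So (13) yields

$$\mathbb E_\mu\big[H_D\mathbf 1_{\{\ell\ge D\}}\big]\le44\,\mathbb E_\mu\big[D\ell\,\mathbf 1_{\{D<8\ell\}}\big].$$

The powers of two with $16\le D<8\ell$ sum to at most $16\ell$, and there are none unless $\ell>2$. By Lemma 3(c),

$$\mathbb E_\mu\big[\ell^2\mathbf 1_{\{\ell>2\}}\big]\le\tfrac43\,\mathbb E_\mu[\ell^2-1]\le4J^* .$$

Summing over $D$ gives

$$\sum_D\mathbb E_\mu\big[H_D\mathbf 1_{\{\ell\ge D\}}\big]\le44\cdot16\cdot4\,J^*=2816\,J^*. \tag{14}$$

It remains to bound $\Gamma$ pointwise. If $\ell<16$, then $G(F)\le F$ and Lemma 3(a) give $\Gamma\le16^3$.

Otherwise, choose $D$ with $D\le\ell<2D$. Given $\delta$, take the least $k\ge0$ with $2^kD\ge\delta$. Then $2^k\le4(1+\delta/\ell)$, and

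$$G(F(\delta))\le\ell^2+W(2^kD)\le\ell^2+8^kH_D\le(\ell^2+64H_D)(1+\delta/\ell)^3 .$$

Hence $\Gamma\le\ell^2+64H_D$. By (14),

$$\mathbb E_\mu(\Gamma-16^3)^+\le(4+64\cdot2816)J^*\le1.9\cdot10^5J^* .\qquad∎$$

## Appendix D: Proof of Lemma 5

We may assume $N\ge5$. Let $E_j$ be the left side of (3), and let $U_j$ be the maximum on its right side. Write $\Delta y,\Delta v,\Delta s$ for the increments from $j$ to $j+1$.

Convexity gives $v_j\le s_jy_j$ and $\Delta v\le s_{j+1}\Delta y$. Since $E_j>0$, we have $s_{j+1}>s_j\ge0$ and

$$E_j\le\Delta s\,\Delta y,\qquad E_j\le\Delta s\,\Delta v/s_{j+1}. \tag{15}$$

*Range of the slopes.* Since $E_j\le v_{j+1}\le U_j$, (3) gives $s_j<1/\theta$ for all $j<N$.

We also have $E_j\le s_{j+1}y_{j+1}$. At $j=0$, this gives $s_1y_1>\theta$. For $j\ge1$, it gives

$$s_{j+1}>\theta s_j\sqrt{y_{j+1}}\ge\theta s_j\sqrt{y_1}.$$

Hence $s_3>\theta^2s_1y_1>\theta^3$.

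Discard the four steps $j=0,1,2,N-1$. At every other step, both slopes lie in $(\theta^3,1/\theta)$. At most $4\log_2(1/\theta)\le8\,\theta^{-1/2}$ of these steps have $s_{j+1}>2s_j$. Discard those as well. The remaining steps satisfy $s_{j+1}\le2s_j$.

*Steps with $s_j\le1$.* Use $1+s_jU_j\ge(s_jU_j)^{3/4}$ and the first bound in (15). This gives

$$\theta<\frac{2^{3/4}\Delta s}{s_{j+1}^{3/4}}\cdot\frac{\Delta y}{\max\{1,y_{j+1}\}^{9/8}} .$$

Over these steps, the first factors sum to at most $2^{3/4}\int_0^2t^{-3/4}dt=8$. The second factors sum to at most $\int_0^\infty\max\{1,t\}^{-9/8}dt=9$. By Cauchy–Schwarz, there are at most $\sqrt{72/\theta}$ such steps.

*Steps with $s_j>1$.* Put $V=\max\{1,v_{j+1}\}$. Then $V\le s_{j+1}\max\{1,y_{j+1}\}$, so $U_j\ge(V/s_{j+1})^{3/2}$. Also $U_j\ge V$. Taking the geometric mean gives $U_j\ge V^{5/4}s_{j+1}^{-3/4}$. The second bound in (15) now yields

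$$\theta<\frac{2\Delta s}{s_{j+1}^{5/4}}\cdot\frac{\Delta v}{\max\{1,v_{j+1}\}^{5/4}} .$$

The first factors sum to at most $2\int_1^\infty t^{-5/4}dt=8$. The second factors sum to at most $\int_0^\infty\max\{1,t\}^{-5/4}dt=5$. There are thus at most $\sqrt{40/\theta}$ such steps.

Altogether, $N\le4+(8+\sqrt{72}+\sqrt{40})\,\theta^{-1/2}\le27\,\theta^{-1/2}$. ∎
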